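# A One-Step Induction for Welfarist Diverse Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse similarity search asks for vectors that resemble a query and are also spread across attributes. Barman, Das, Gupta, and Shiragur model this task as maximizing the Nash social welfare of the attributes. Their main theorem says that a greedy algorithm finds an exact optimum when each vector has one attribute. We prove this theorem by an induction whose step is a pigeonhole observation followed by one displayed line. The proof needs no auxiliary lemma, no sequences of decreasing marginal gains, and no case analysis. The same induction covers every $p$-mean welfare, whatever the sign of $p$. We also shorten the proof that the problem is NP-hard when vectors have several attributes.

## 1 Introduction

Retrieval systems commonly answer a query by nearest neighbor search (NNS), which reports the $k$ stored vectors most similar to the query. Such an answer can be repetitive: all $k$ products may have the same color, or all $k$ advertisements the same seller. One remedy is to cap the number of results that share an attribute [AIK+25].

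Barman, Das, Gupta, and Shiragur [BDGS26] replace the caps with a welfare objective. Each attribute is treated as an agent whose utility is the total similarity of its selected vectors. The goal is to maximize the geometric mean of the smoothed utilities, that is, their Nash social welfare. The main theorem of [BDGS26] states that greedy selection solves this problem exactly when every vector has a single attribute.

Their proof first reduces the problem to choosing how many vectors each attribute receives. It then shows that the logarithmic gains within each attribute form a nonincreasing sequence. Finally, it takes an optimum whose counts are closest to the greedy counts and derives a contradiction from an exchange between two attributes.

The first two steps produce an instance of separable concave resource allocation, for which greedy optimality is classical [Gro56; Fox66; FG86; IK88]. One can therefore finish differently: write the objective as a telescoping sum of gains, and show that the algorithm merges the sorted gain sequences and so collects the $k$ largest gains. Liu, Chen, and Yan [LCY26] recently used this route for other diversity objectives. This *merging argument* is the simplest earlier method that we know for the theorem, and we take it as our benchmark.

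Our proof does not construct the allocation instance. Given a set with one more vector than the current greedy set, we improve it until it contains a vector $v$ that the algorithm could select next. Without $v$, it is no better than the greedy set, by induction. The same vector $v$ then helps the greedy set at least as much as it helps the competitor.

The general ideas here have precedents. The induction follows the "greedy stays ahead" pattern [KT06], and optimality at every cardinality is the theme of the well-layered maps of Dress and Terhalle [DT95]. Moving one element from a larger set to a smaller one is the operation in an exchange axiom of Murota and Shioura [MS18; Mur21]. We use no result from these works. In fact, that axiom fails for the present objective (Remark 1).

### Our Contributions

- We give a short, self-contained proof of the main theorem of [BDGS26] (Theorem 1), for the same algorithm, with arbitrary tie-breaking and the same running time. The guarantee for approximate oracles follows (Corollary 2).
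- We show that the same induction handles all $p$-means at once (Appendix A). The original treatment uses three further lemmas and separate proofs for positive and negative $p$.
- We derive NP-hardness in the multi-attribute setting from the equality case of the AM-GM inequality, for every value of the smoothing parameter (Theorem 3).

## 2 Problem Formulation and Main Results

We use the model of [BDGS26]. An instance consists of a finite set $P\subset\mathbb R^d$, a query $q$, a nonnegative similarity function $\sigma$, an integer $1\le k\le |P|$, and a smoothing parameter $\eta>0$. We abbreviate $\sigma(q,v)$ to $s(v)$.

For $\ell\in[c]=\{1,\dots,c\}$, let $D_\ell\subseteq P$ be the set of vectors with attribute $\ell$. In the *single-attribute setting* these sets partition $P$. In the *multi-attribute setting* they may overlap.

### 2.1 Our Results

For $S\subseteq P$, the utility of attribute $\ell$ and the Nash social welfare are
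$$
u_\ell(S)=\sum_{v\in S\cap D_\ell}s(v),
\qquad
\mathrm{NSW}(S)=\Big(\prod_{\ell=1}^c\big(\eta+u_\ell(S)\big)\Big)^{1/c}.
$$

**Definition 1 (NaNNS).** *Nash nearest neighbor search* asks for a set $S\subseteq P$ of size $k$ that maximizes $\mathrm{NSW}(S)$.

**Definition 2 ($p$-NNS).** For $p\le 1$ with $p\ne0$, *$p$-mean nearest neighbor search* asks for a set $S\subseteq P$ of size $k$ that maximizes
$$
M_p(S)=\Big(\frac1c\sum_{\ell=1}^c\big(\eta+u_\ell(S)\big)^p\Big)^{1/p}.
$$

**Oracles.** Called on $D\subseteq P$, an oracle returns a list of $\min\{k,|D|\}$ distinct vectors of $D$, with their similarities, in nonincreasing order of similarity. It is *exact* if, for every $i$, the $i$th entry has the $i$th largest similarity in $D$. For $\alpha\in(0,1)$, it is *$\alpha$-approximate* if the $i$th entry has at least $\alpha$ times that similarity.

We write $\mathtt{ENN}(D,q)$ and $\mathtt{ANN}(D,q)$ for the cost of an exact and an approximate call. As in the accounting of [BDGS26], there is no separate charge for ranking the returned vectors, and evaluating a marginal gain takes constant time.

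**Algorithmic Results for Single-Attribute NaNNS and $p$-NNS.** The next two statements are due to [BDGS26] and carry the same numbers there. Their $p$-NNS versions appear in Appendix A.

**Theorem 1.** *On every single-attribute instance, Algorithm 1 with an exact oracle outputs a size-$k$ set of maximum Nash social welfare. It takes time $O(kc)+\sum_{\ell=1}^c\mathtt{ENN}(D_\ell,q)$.*

**Corollary 2.** *On every single-attribute instance, Algorithm 1 with an $\alpha$-approximate oracle outputs a size-$k$ set whose Nash social welfare is at least $\alpha$ times the maximum. It takes time $O(kc)+\sum_{\ell=1}^c\mathtt{ANN}(D_\ell,q)$.*

**Hardness of Multi-Attribute NaNNS.** Theorem 3 of [BDGS26] is the case $\eta=1$ of the following statement.

**Theorem 3.** *For every fixed $\eta>0$, multi-attribute NaNNS is NP-hard.*

We do not revisit the $(1-1/e)$-approximation of $\log\mathrm{NSW}$ in [BDGS26], which is already a short consequence of submodularity.

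## 3 NaNNS in the Single-Attribute Setting

We first recall the algorithm of [BDGS26] and then analyze it. Our description also allows attributes with fewer than $k$ vectors. We write $T+v$ for $T\cup\{v\}$ and $T-v$ for $T\setminus\{v\}$.

> **Algorithm 1: `Nash-ANN`**
>
> 1. For every $\ell\in[c]$, call the oracle on $D_\ell$ to obtain a list $L_\ell$, and set $w_\ell\gets0$. Set $A\gets\emptyset$.
> 2. Repeat $k$ times:
>    - The *candidate* $v_\ell$ of attribute $\ell$ is the first entry of $L_\ell$ outside $A$, if there is one.
>    - Choose any candidate $v_\ell$ that maximizes $\log\big(\eta+w_\ell+s(v_\ell)\big)-\log(\eta+w_\ell)$.
>    - Add this $v_\ell$ to $A$, and increase $w_\ell$ by $s(v_\ell)$.
> 3. Output $A$.

Since $k\le|P|$, the lists together hold at least $k$ vectors, so every iteration has a candidate. At all times, $A\cap D_\ell$ is an initial segment of $L_\ell$, and $w_\ell=u_\ell(A)$.

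### 3.1 Proofs of Theorem 1 and Corollary 2

Maximizing $\mathrm{NSW}$ is the same as maximizing the product $\Pi(S)=\prod_{\ell}\big(\eta+u_\ell(S)\big)$. Adding a vector $v\in D_\ell\setminus T$ to a set $T$ changes only the $\ell$th factor, so
$$
\Pi(T+v)=\Pi(T)\Big(1+\frac{s(v)}{\eta+u_\ell(T)}\Big). \tag{1}
$$
In particular, each iteration selects a candidate $v$ that maximizes $\Pi(A+v)$.

**Proof of Theorem 1.** The algorithm makes one oracle call per attribute. With a pointer into each list, each of its $k$ iterations takes $O(c)$ time. This gives the time bound.

For optimality, let $A_t$ be the set held after $t$ iterations. We show by induction that $A_t$ maximizes $\Pi$ among all subsets of $P$ of size $t$. This is trivial for $t=0$. Assume it for some $t<k$, and let $S\subseteq P$ have size $t+1$.

Since $|S|>|A_t|$, some attribute $\ell$ has $m:=|S\cap D_\ell|>|A_t\cap D_\ell|$. Replace $S\cap D_\ell$ by the first $m$ entries of $L_\ell$, which exist because $m\le\min\{k,|D_\ell|\}$. The oracle is exact, so this does not decrease $\Pi(S)$.

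Now $S$ contains the shorter initial segment $A_t\cap D_\ell$ and also the next entry $v$ of $L_\ell$, which is a candidate in iteration $t+1$. Hence $u_\ell(S-v)\ge u_\ell(A_t)$. Also $\Pi(S-v)\le\Pi(A_t)$, by the induction hypothesis. By (1) and the greedy rule,
$$
\Pi(S)=\Pi(S-v)\Big(1+\frac{s(v)}{\eta+u_\ell(S-v)}\Big)
\le\Pi(A_t)\Big(1+\frac{s(v)}{\eta+u_\ell(A_t)}\Big)
=\Pi(A_t+v)\le\Pi(A_{t+1}). \tag{2}
$$
This completes the induction, and the case $t=k$ is the theorem. $\square$

The corollary is deduced as in [BDGS26]. We include the argument for completeness.

**Proof of Corollary 2.** The time bound is obtained as above. Let $\widehat P$ be the union of the fetched lists. These lists are exact for the instance with input set $\widehat P$. By Theorem 1, the output $A$ is therefore optimal among size-$k$ subsets of $\widehat P$.

Given $S\subseteq P$ of size $k$, let $\widehat S\subseteq\widehat P$ consist of the first $|S\cap D_\ell|$ entries of each list $L_\ell$. The oracle guarantee gives $u_\ell(\widehat S)\ge\alpha\,u_\ell(S)$, and so $\eta+u_\ell(\widehat S)\ge\alpha\big(\eta+u_\ell(S)\big)$ for every $\ell$. Thus $\mathrm{NSW}(A)\ge\mathrm{NSW}(\widehat S)\ge\alpha\,\mathrm{NSW}(S)$. $\square$

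### 3.2 Comparison with Earlier Arguments

The saving comes from the choice of the deleted vector. An argument that works with attribute counts can delete only the *last* vector of an initial segment. It must then compare the gains of different vectors at different positions in a list, which is the purpose of the decreasing-marginals lemma [BDGS26, Lemma 5].

We delete the algorithm's own candidate, even if it lies in the middle of the segment. The resulting gap is harmless, because the induction hypothesis covers all sets of size $t$. The two fractions in (2) then have the same numerator, and it suffices to compare their denominators.

| Step | [BDGS26] | Merging argument | This paper |
|---|---|---|---|
| Pass to initial segments | all attributes | all attributes | one attribute per step |
| Define gain sequences and prove them monotone | yes | yes | no |
| Compare every selected gain with the gains left over | yes | yes | no |
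| Conclude by | closest optimum, exchange, contradiction | telescoping, then summing the $k$ largest gains | pigeonhole and (2) |

**Remark 1.** The axiom of Murota and Shioura mentioned in the introduction characterizes M$^\natural$-concavity of real-valued set functions [Mur21, Section 2.2]. For $\log\Pi$, it would say that whenever $|X|<|Y|$, some $v\in Y\setminus X$ satisfies $\Pi(X)\Pi(Y)\le\Pi(X+v)\Pi(Y-v)$.

This fails already for $c=\eta=1$. Let $X$ consist of one vector of similarity $2$, and let $Y$ consist of two vectors of similarity $1$. The left side is $3\cdot3=9$, and the right side is $4\cdot2=8$. So greedy optimality for M$^\natural$-concave set functions cannot be applied to $\log\Pi$. The replacement step in our proof secures the inequality for the one pair of sets that the induction needs.

## 4 NaNNS in the Multi-Attribute Setting

We use the encoding of sets as vectors from [BDGS26], but reduce from exact cover instead of set packing. The average utility is then exactly $1$, so the AM-GM inequality replaces both the concavity estimate and the calculus lemma in their proof. Using its equality case is a familiar device in hardness proofs for Nash welfare; see, e.g., [NNRR14].

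### 4.1 Proof of Theorem 3

*Exact Cover by 3-Sets* asks whether a given family of three-element subsets of $[3k]$ has $k$ members that partition $[3k]$. This problem is NP-complete [GJ79]. We may assume that the family has at least $k$ members.

Set $c=d=3k$, let $q$ be the all-ones vector, and let $\sigma(x,y)=|\langle x,y\rangle|$. For each triple $T$ in the family, put the vector $\frac13\mathbf 1_T$ into $P$ and give it the attributes in $T$.

Every vector has similarity $1$, so $u_\ell(S)$ counts the selected triples that contain $\ell$. If $|S|=k$, then $\sum_\ell u_\ell(S)=3k=c$, and the AM-GM inequality gives
$$
\mathrm{NSW}(S)\le\frac1c\sum_{\ell=1}^c\big(\eta+u_\ell(S)\big)=\eta+1 .
$$
Equality holds exactly when every $u_\ell(S)$ equals $1$, that is, when the selected triples partition $[3k]$. Hence an exact cover exists if and only if an optimal NaNNS solution is one. The construction and this final check both take polynomial time. $\square$

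## 5 Conclusion

Greedy optimality for single-attribute NaNNS follows from comparing the effect of one vector on two sets. The exactness of the oracle, the diminishing return on that vector, and the greedy rule are each used once in the inductive step. Appendix A shows that the logarithm can be replaced by any nondecreasing concave function.

## Appendix A: Extensions for $p$-NNS

Let $\varphi:[\eta,\infty)\to\mathbb R$ be nondecreasing and concave, and set $W(S)=\sum_\ell\varphi\big(\eta+u_\ell(S)\big)$. The *$\varphi$-greedy algorithm* is Algorithm 1 with $\varphi$ in place of $\log$. It has the same running time, and each iteration selects a candidate $v$ that maximizes $W(A+v)$.

**Theorem A.1.** *On every single-attribute instance, the $\varphi$-greedy algorithm with an exact oracle outputs a size-$k$ set that maximizes $W$.*

**Proof.** Run the induction of Theorem 1 with $W$ in place of $\Pi$. The replacement step does not decrease $W(S)$, because $\varphi$ is nondecreasing. As before, it yields a candidate $v\in S\cap D_\ell$ with $u_\ell(S-v)\ge u_\ell(A_t)$.

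By concavity, the increment $\Delta(x)=\varphi\big(\eta+x+s(v)\big)-\varphi(\eta+x)$ is nonincreasing for $x\ge0$. The induction hypothesis and the greedy rule now give
$$
W(S)=W(S-v)+\Delta\big(u_\ell(S-v)\big)\le W(A_t)+\Delta\big(u_\ell(A_t)\big)=W(A_t+v)\le W(A_{t+1}).\qquad\square
$$

For $p\le1$ with $p\neq0$, take $\varphi(x)=x^p/p$. The greedy rule then maximizes the increment of $x^p$ when $p>0$ and minimizes it when $p<0$. This is exactly Algorithm 3 of [BDGS26], so the next statement recovers their Theorem 11 and Corollary 12.

**Corollary A.2.** *For $\varphi(x)=x^p/p$, the $\varphi$-greedy algorithm solves single-attribute $p$-NNS optimally with an exact oracle, and within a factor $\alpha$ with an $\alpha$-approximate oracle.*

**Proof.** The derivative $\varphi'(x)=x^{p-1}$ is positive and nonincreasing, so $\varphi$ is strictly increasing and concave. Since $W(S)=c\,\varphi\big(M_p(S)\big)$, the objectives $W$ and $M_p$ have the same maximizers. Theorem A.1 gives the first claim.

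Beyond optimality on $\widehat P$, the proof of Corollary 2 uses only that the mean is nondecreasing in each argument and homogeneous of degree one. The $p$-mean has both properties, which gives the second claim. $\square$
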